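# On the Exact Cost of Byzantine Robust Optimization and Its Gap to Data Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed machine learning (ML) must tolerate workers that hold poisoned data, and sometimes *Byzantine* workers that behave arbitrarily. Farhadkhani, Guerraoui, Gupta and Pinot compared these threats for Polyak–Łojasiewicz (PL) losses with condition number $K$, when $f$ out of $n$ workers are faulty. Their algorithm gets within $\varepsilon$ of a multiple of the unavoidable error, at a stochastic cost of order $\frac{K(1+f)}{n}\frac{\sigma^2}{\mu\varepsilon}$ iterations. They conjectured that this is optimal. We disprove the conjecture: the optimal cost is $\Theta\big(\frac{K+f}{n}\frac{\sigma^2}{\mu\varepsilon}\big)$. This cost suffices to get within $\varepsilon$ of the *exact* minimax error $\frac{f}{n-2f}\frac{\zeta^2}{2\mu}$, however small $\varepsilon$ is. We then show that the two threats are not equivalent. For bounded $K$, homogeneous data and $n\ge f\log^6 f$, data poisoning is cheaper to tolerate by a factor $\Theta(\log f)$.

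## 1 Introduction

A server trains a model with $n$ workers, each of which samples from its own distribution. An unknown set of $f<n/2$ workers is faulty, and the server must minimize the average loss $Q$ of the others. The loss is $L$-smooth and $\mu$-PL, with $K=L/\mu$ and initial error $Q_0$. Stochastic gradients have variance at most $\sigma^2$, and the honest workers have heterogeneity at most $\zeta^2$.

### 1.1 Threats to distributed ML

We study the two models of Farhadkhani et al. [1].

1. **Byzantine failure.** Faulty workers send arbitrary messages.
2. **Data poisoning.** Faulty workers run the prescribed algorithm, but each samples from an arbitrary distribution.

### 1.2 Byzantine failure vs data poisoning

For $f/n$ bounded away from $1/2$, the main theorem of [1] reaches error $O(\frac fn\frac{\zeta^2}{\mu}+\varepsilon)$ under Byzantine failure in

$$O\Big(\frac{K(1+f)}{n}\cdot\frac{\sigma^2}{\mu\varepsilon}+K\log\frac{Q_0}{\varepsilon}\Big)\tag{1}$$

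iterations. That paper also states a lower bound for data poisoning, equal to (1) without the first factor $K$. It concludes that the threats cost the same for bounded $K$, and conjectures that (1) is optimal in general. We ask:

> *How many iterations does each threat really cost?*

### 1.3 Main results

Define the error floor

$$\mathcal E(\zeta)=\frac{f}{n-2f}\cdot\frac{\zeta^2}{2\mu}.$$

**The complexity under Byzantine failure.**

1. **Upper bound.** For every $f<n/2$, our algorithm converges to $\mathcal E(\zeta)$, with leading constant one, at rate $1/T$. For $f/n$ bounded away from $1/2$, it reaches $\mathcal E(\zeta)+\varepsilon$ in
$$O\Big(\frac{K+f}{n}\cdot\frac{\sigma^2}{\mu\varepsilon}+K\log\frac{Q_0}{\varepsilon}\Big)\tag{2}$$
iterations. The stochastic term improves on (1) by a factor of order $\min\{K,1+f\}$.
2. **Matching lower bound.** No algorithm beats the floor. Once $K$ exceeds an absolute constant, each term of (2) is necessary, even when $\varepsilon$ is far below the floor.

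Unlike the algorithm of [1], ours is given $\sigma$, and is given $\zeta$ up to a factor two. The lower bound grants the same knowledge.

**Data poisoning is strictly easier.** Let $K=O(1)$, $\zeta=0$ and $n\ge f\log^6f$. For small $\varepsilon$, the complexity under data poisoning is

$$\Theta\Big(\frac{f}{n\log f}\cdot\frac{\sigma^2}{\mu\varepsilon}\Big).$$

The lower bound in [1, Theorem 1] therefore needs a correction. Its proof lets a faulty worker use an arbitrary *sequence* of data points. A Byzantine worker can do this, but a worker that samples independently from a poisoned distribution cannot.

### 1.4 Key elements of our proof

The main difficulty in (2) is that noise and heterogeneity interact. Bounding them separately either inflates the floor or leaves a mixed term of order $\zeta\sigma/\sqrt T$, which dominates the $1/T$ rate.

Our server maintains a semidefinite relaxation of a belief about the faulty set. The floor can be saturated only when the moment matrix of this belief has rank at most two. Noise in those two directions is harmless. Noise in the other directions matters only to the extent that the matrix exceeds rank two, which creates slack below the floor, or that the belief moves. A log-determinant of all but the two leading eigenvalues pays for the movement.

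Against data poisoning, we undo part of the clipping of large gradients, using random signed weights. Their expectation is a Chebyshev-type polynomial in the worker's probability of producing a large gradient.

### 1.5 Other related work

Order-optimal floors appear in [2–6]. The ratio $f/(n-2f)$ is a known lower bound for robust aggregation [3], and [4] proves the lower bound $\mathcal E(\zeta)/4$ on the error. Gaucher et al. [5] give an aggregator with coefficient $2f/(n-3f)$. Shi et al. [7] prove non-convex lower bounds in which the cost of robustness is multiplicative. Those bounds concern methods that see the messages only through a black-box aggregator.

Filtering by history goes back at least to [8]. The closest precursor of an additive cost is the online mean estimator of Kane et al. [9]. It loses constants and a logarithm of the horizon, and needs $n$ polynomial in the dimension and the horizon. Fault-free PL lower bounds are due to [10–12]. Boudou et al. [13] separate the two threats in terms of algorithmic stability, whereas we separate their convergence rates.

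We borrow pseudo-expectations from robust statistics [14], log-determinant regularization from online learning [15], and the regret bound of [16]. Our selection of a belief follows the idea behind the algorithm of [17]. Chebyshev weights and moment matching come from the estimation of unseen species [18]. A related logarithmic gain is known for Gaussian mean-shift contamination [19].

### 1.6 Paper organization

Section 2 fixes the setting and Section 3 states the lower bounds. Sections 4 and 5 treat Byzantine failure, and Section 6 treats data poisoning. Section 7 lists open problems. Deferred proofs are in Appendices A–C.

## 2 Problem Statement and Assumptions

Write $h=n-f$ and $m=n-2f$. The honest set $\mathcal H$ has size $h$ and is fixed before the run. In each of $T$ iterations the server broadcasts a point $\theta\in\mathbb R^d$. Each honest worker $i$ draws a fresh $x\sim\mathcal D^{(i)}$ and computes an unbiased estimate $g(\theta,x)$ of $\nabla Q^{(i)}(\theta)$, such as the gradient of a sample loss. A batch of size $B$ thus costs $B$ iterations.

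A poisoned worker does the same with an arbitrary fixed distribution. Byzantine workers know everything, including the current honest messages, except future samples and future coins of the server.

Let $Q=\frac1h\sum_{i\in\mathcal H}Q^{(i)}$ have minimum $Q^*$, and let $Q(\theta_0)-Q^*\le Q_0$. We make the assumptions of [1], for all $\theta$.

**Assumption 1 (Smoothness).** Each $\nabla Q^{(i)}$ is $L$-Lipschitz.

**Assumption 2 (PL condition).** $\|\nabla Q(\theta)\|^2\ge2\mu(Q(\theta)-Q^*)$, where $0<\mu\le L$.

**Assumption 3 (Stochasticity).** $\mathbb E_{x\sim \mathcal D^{(i)}}\|g(\theta,x)-\nabla Q^{(i)}(\theta)\|^2\le\sigma^2$ for $i\in\mathcal H$.

**Assumption 4 (Heterogeneity).** $\frac1h\sum_{i\in\mathcal H}\|\nabla Q^{(i)}(\theta)-\nabla Q(\theta)\|^2\le\zeta^2$.

An algorithm knows $f,L,\mu,\sigma$ and a number $\zeta_0\ge0$ with $\zeta\in[\zeta_0,2\zeta_0]$. It is **$\varepsilon$-accurate** if its output satisfies $\mathbb E[Q(\hat\theta)-Q^*]\le\mathcal E(\zeta)+\varepsilon$ for every such $\zeta$ and every admissible instance, in any dimension. We set

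$$r^2=f\zeta_0^2/m,\qquad \mathcal E_0=\mathcal E(\zeta_0)=r^2/(2\mu).$$

We take $\sigma>0$, since noiseless instances satisfy Assumption 3 for every positive $\sigma$. Hidden constants are absolute, except that they may depend on $\nu>0$ when we assume $n\ge(2+\nu)f$.

## 3 Lower Bounds

**Theorem 1.** *There are absolute constants $c,K_0>0$ such that the following hold when $\mathcal E_0+\varepsilon\le cQ_0$.*

*(i) Under data poisoning with $\zeta=\zeta_0$, no algorithm guarantees an expected error below $\mathcal E_0$. If $K\ge K_0$, an $\varepsilon$-accurate algorithm needs*
$$T\in\Omega\Big(\frac Kn\cdot\frac{\sigma^2}{\mu\varepsilon}+K\log\frac{Q_0}{\varepsilon}\Big).$$

*(ii) Under Byzantine failure with $n\ge(2+\nu)f$, an $\varepsilon$-accurate algorithm needs $T\in\Omega\big(\frac fn\cdot\frac{\sigma^2}{\mu\varepsilon}\big)$.*

*(iii) Under data poisoning with $f\ge1$, an $\varepsilon$-accurate algorithm needs $T\in\Omega\big(\frac f{n\log(2f)}\cdot\frac{\sigma^2}{\mu(\mathcal E_0+\varepsilon)}\big)$.*

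*Proof sketch.* For (i), we append a coordinate that forces the floor to a hard fault-free problem. For (ii), faulty workers imitate rare honest gradients. When $\varepsilon\ll\mathcal E_0$, only a few do so, and the others sustain the floor. For (iii), imitation is replaced by a mixture of poisoned distributions that matches about $\log f$ moments. Appendix A gives the proof.

## 4 Upper Bound with Byzantine Failure

### 4.1 Algorithm description

The algorithm makes $S=\lfloor T/2\rfloor$ gradient steps with growing batches. For $0\le t\le S$, set

$$\gamma=\frac1{4L},\qquad\kappa=\gamma\mu\le\frac14,\qquad s_t^2=\frac{4\sigma^2}{\kappa T}\Big(1-\frac\kappa2\Big)^{t+1-S},\qquad B_t=\Big\lceil\frac{\sigma^2}{s_t^2}\Big\rceil .$$

Summing geometric series, and using $1-\kappa\le(1-\kappa/2)^2$, gives

$$\sum_{t<S}B_t\le T,\qquad\sum_{t<S}(1-\kappa)^{S-1-t}s_t^2\le\frac{8\sigma^2}{\kappa^2T},\qquad(1-\kappa)^Ss_0^2\le\frac{4\sigma^2}{\kappa T}.\tag{3}$$

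If $f=0$, the server averages the messages. Assume from now on that $f\ge1$, and set

$$\beta_t=\frac{1152fs_t^2}{m^2},\qquad\delta_t=\min\Big\{\frac fn,\frac{32\kappa f\beta_t}{r^2}\Big\}.$$

Division by $r^2=0$ is read as $+\infty$.

**Beliefs.** Let $a^*\in\{0,1\}^n$ indicate the faulty workers. A *belief* is an element of the compact convex set

$$\mathcal M=\{\pi=(p,N):\ N\succeq pp^\top,\ \operatorname{diag}N=p,\ \mathbf 1^\top p=f\}.$$

This set contains $\pi^*=(a^*,a^*a^{*\top})$. Every belief has $N_{ii}\le1$ and $\operatorname{tr}N=f$.

For a polynomial $F(a)$ of degree at most two, let $F[\pi]$ be the result of replacing $a_i$ by $p_i$ and $a_ia_j$ by $N_{ij}$. This is affine in $\pi$, and $F[\pi^*]=F(a^*)$.

Order eigenvalues decreasingly. Let $P_\pi$ project onto the orthogonal complement of two leading eigenvectors of $N$, with a fixed rule for ties. Define

$$\vartheta(\pi)=\frac1f\sum_{j\ge3}\lambda_j(N)\in[0,1],\qquad\Phi_t(\pi)=\sum_{j\ge3}\log\Big(1+\frac{\lambda_j(N)}{\delta_t}\Big),$$

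$$A_{t,\pi}=P_\pi NP_\pi+\delta_tI,\qquad\Lambda_{t,\pi}(a)=\Phi_t(\pi)+\operatorname{tr}\big(A_{t,\pi}^{-1}P_\pi(aa^\top-N)P_\pi\big).$$

**Scoring a belief.** At step $t$, the server holds its previous belief $\pi_{t-1}$ and messages $g_1,\dots,g_n$. A candidate $\pi=(p,N)$ proposes the aggregate

$$z_\pi=\frac1h\sum_{i=1}^n(1-p_i)g_i .$$

Let $\Sigma=N-pp^\top$, and let $Y\in\mathbb R^{n\times d}$ have rows $y_i=g_i-z_\pi$. Put

$$e(a)=\frac{Y^\top(p-a)}h,\qquad v=\frac{\operatorname{tr}(Y^\top\Sigma Y)}{h^2},\qquad b(a)=p\,e(a)^\top+\frac{\Sigma Y}h .$$

Since $Y^\top(\mathbf 1-p)=0$, the vector $e(a^*)=\frac1h\sum_{i\in\mathcal H}g_i-z_\pi$ is the aggregation error. Also $v=\|e\|^2[\pi]$. Next, put

$$D=\Lambda_{t,\pi_{t-1}}[\pi]-\Phi_t(\pi),\qquad\tau=\min\Big\{\frac14,\frac{\beta_t(1+D)}{36r^2}\Big\}.$$

The number $D$ measures how far the belief moves, and is nonnegative by Lemma 2 below. With $b_i$ denoting the rows of $b$, define two quadratic polynomials in $a$:

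$$U_\pi(a)=\frac1m\Big(2\sum_i(1-a_i)\langle b_i,y_i\rangle-\frac hf\|b\|_F^2-f\|e\|^2\Big)-\tau(\|e\|^2+v),$$

$$\begin{aligned}G_\pi(a)={}&\|e\|^2-\frac{U_\pi(a)}{1+\vartheta(\pi)-2\tau}+\beta_t\big(D-\Lambda_{t,\pi_{t-1}}(a)\big)\\&+\beta_{t+1}\big((1+2\kappa)\Lambda_{t+1,\pi}(a)-2\kappa\Phi_{t+1}(\pi)\big).\end{aligned}$$

Given the messages, their coefficients are bounded uniformly over $\pi\in\mathcal M$.

> **Algorithm 1.** Start from $\theta_0$ and any $\pi_{-1}=(a,aa^\top)\in\mathcal M$. For $t=0,\dots,S-1$:
>
> 1. Each honest worker sends the mean $g_i$ of $B_t$ stochastic gradients at $\theta_t$.
> 2. The server takes an upper bound $H>0$ on the gradient norms of the affine maps $G_\pi[\cdot]$, $\pi\in\mathcal M$. From $\pi^1=\pi_{t-1}$, it generates $I=\lceil4f^2H^2/\beta_t^2\rceil$ beliefs by
> $$\pi^{j+1}=\operatorname{Proj}_{\mathcal M}\big(\pi^j+\beta_tH^{-2}\,\nabla G_{\pi^j}[\cdot]\big).$$
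> 3. It draws $\pi_t$ uniformly from $\pi^1,\dots,\pi^I$ and sets $\theta_{t+1}=\theta_t-\gamma z_{\pi_t}$.
>
> Output $\hat\theta=\theta_S$.

### 4.2 Formal statement

**Theorem 2.** *Suppose Assumptions 1–4 hold, $f<n/2$ and $T\ge2$. Under Byzantine failure, Algorithm 1 uses at most $T$ iterations and, for an absolute constant $C$,*

$$\mathbb E[Q(\hat\theta)-Q^*]\le\frac f{n-2f}\cdot\frac{\zeta^2}{2\mu}+Q_0e^{-T/(12K)}+C\,\frac{n(K+f)}{(n-2f)^2}\cdot\frac{\sigma^2}{\mu T}.$$

Together with Theorem 1(i) and (ii), this determines the complexity.

**Corollary 1.** *Let $n\ge(2+\nu)f$, $K\ge K_0$ and $\mathcal E_0+\varepsilon\le cQ_0$. The optimal iteration complexity of $\varepsilon$-accuracy under Byzantine failure is*

$$\Theta\Big(\frac{K+f}n\cdot\frac{\sigma^2}{\mu\varepsilon}+K\log\frac{Q_0}\varepsilon\Big).$$

## 5 Roadmap to Proving Theorem 2

The five lemmas below are proved in Appendix B. For $A\succeq0$, write $\|W\|_A^2=\operatorname{tr}(W^\top AW)$. Write $\operatorname{Var}_{\mathcal H}(u)$ for the mean squared distance of $(u_i)_{i\in\mathcal H}$ from their average. Let $\mathbb E_t$ condition on the history before batch $t$.

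**Certifying the aggregation error.** The polynomial $U_\pi$ dominates the error that the belief predicts. At the true faulty set, it is controlled by the honest messages alone.

**Lemma 1.** *For every belief, $U_\pi[\pi]\ge(1+\vartheta(\pi)-2\tau)v$. If the rows $w_i$ of $W$ vanish outside $\mathcal H$ and sum to zero, then*
$$U_\pi(a^*)\le\frac fm\operatorname{Var}_{\mathcal H}(g-w)+\frac{\|W\|_N^2}{\tau m^2}.$$

**Controlling the movement of the belief.** The next two lemmas describe the regularizer and the server's random choice.

**Lemma 2.** *For every belief $\pi=(p,N)$, we have $\Lambda_{t,\pi}(a^*)\ge0$ and $D\ge0$. Moreover,*
$$P_{\pi_{t-1}}NP_{\pi_{t-1}}\preceq2(1+D)A_{t,\pi_{t-1}},\qquad\beta_{t+1}\Phi_{t+1}(\pi)\le\beta_t\Phi_t(\pi)\le n\beta_t+\frac{r^2\vartheta(\pi)}{32\kappa}.$$

**Lemma 3.** *For any messages, $\frac1I\sum_{j=1}^IG_{\pi^j}(a^*)\le\beta_t$.*

**Absorbing the noise.** Let $\rho_t=n(1+\kappa f)s_t^2/m^2$. The following bound holds for all beliefs at once, so it applies to a belief influenced by the adversary.

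**Lemma 4.** *There is a random variable $Z_t$, determined by the history and the honest messages, such that for all $\pi\in\mathcal M$ and all faulty messages,*
$$\frac{U_\pi(a^*)}{1+\vartheta(\pi)-2\tau}\le2\mu\mathcal E(\zeta)-\frac{r^2}4\vartheta(\pi)+\beta_tD+Z_t,\qquad\mathbb E_tZ_t\le\frac{r^2}8\vartheta(\pi_{t-1})+O(\rho_t).$$

**Analyzing the growth of the loss.** Let $e_t$ be the aggregation error at step $t$.

**Lemma 5.** $\mathbb E_t[Q(\theta_{t+1})-Q^*]\le(1-\kappa)(Q(\theta_t)-Q^*)+\frac\gamma2\big(\mathbb E_t\|e_t\|^2+s_t^2/h\big)$.

**Final step.** For $f=0$ we have $e_t=0$, and Lemma 5 with (3) proves the theorem. For $f\ge1$, define

$$\Gamma_t=\beta_t\Lambda_{t,\pi_{t-1}}(a^*)+\frac{r^2}8\vartheta(\pi_{t-1})\ge0 .$$

Expand $G$ in Lemma 3. Bound its $U$ term by Lemma 4 and its $\Phi_{t+1}$ term by Lemma 2. Since $\beta_t+\kappa n\beta_t=O(\rho_t)$, we get

$$\mathbb E_t\Big[\|e_t\|^2+(1+2\kappa)\beta_{t+1}\Lambda_{t+1,\pi_t}(a^*)+\frac{3r^2}{16}\vartheta(\pi_t)\Big]\le2\mu\mathcal E(\zeta)+\Gamma_t+O(\rho_t).$$

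As $(1+2\kappa)/8\le3/16$, the left side is at least $\mathbb E_t[\|e_t\|^2+(1+2\kappa)\Gamma_{t+1}]$. Consider the Lyapunov function

$$V_t=\mathbb E\Big[Q(\theta_t)-Q^*+\frac\gamma2(1+2\kappa)\Gamma_t\Big]-\mathcal E(\zeta).$$

Lemma 5, together with $(1-\kappa)(1+2\kappa)\ge1$ and $s_t^2/h=O(\rho_t)$, yields

$$V_{t+1}\le(1-\kappa)V_t+O(\gamma\rho_t).$$

The matrix of $\pi_{-1}$ has rank one, so $\Gamma_0\le\beta_0f/\delta_0\le n\beta_0+r^2/(32\kappa)$. Hence $V_0\le Q_0+\gamma n\beta_0$. Unrolling the recursion and using (3),

$$V_S\le(1-\kappa)^SQ_0+O\Big(\frac{n(1/\kappa+f)}{m^2}\cdot\frac{\sigma^2}{\mu T}\Big).$$

Theorem 2 follows because $\Gamma_S\ge0$, $1/\kappa=4K$ and $S\ge T/3$. ∎

## 6 Upper Bound with Data Poisoning

### 6.1 Algorithm description

Assume $f\ge e^6$ and $n\ge f\log^6f$, and let $k=\lfloor\frac16\log f\rfloor$. With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, define

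$$w(u)=\frac{1-\mathsf T_k(1-2u)}{2k^2u}=\sum_{j=0}^{k-1}w_ju^j .$$

Let $\operatorname{clip}_R$ denote projection onto the ball of radius $R$ around the origin.

> **Algorithm 2.** Take $\gamma,S,s_t,B_t$ from Section 4.1, with $T$ replaced by $T'=\lfloor T/(k+1)\rfloor$. At step $t$, set $s^2=s_t^2+4k^2\zeta_0^2$ and $R=\frac sk\sqrt{n/f}$.
>
> 1. Each worker sends $k+1$ means $g_{i,0},\dots,g_{i,k}$ of independent batches of size $B_t$ at $\theta_t$.
> 2. Among the points $g_{i,0}$, the server picks the center $c_t$ of a smallest ball containing more than $n/2$ of them. It sets $y_{i,l}=g_{i,l}-c_t$.
> 3. It computes
> $$W_i=\sum_{j=0}^{k-1}w_j\prod_{l=1}^j\mathbf 1\{\|y_{i,l}\|>R\},\qquad\psi_i=(1-W_i)\operatorname{clip}_R(y_{i,k})+W_i\operatorname{clip}_{k^2R}(y_{i,k}).$$
> 4. It sets $z_t=c_t+\frac1h\sum_{i=1}^n\psi_i$ and $\theta_{t+1}=\theta_t-\gamma z_t$.
>
> Output $\hat\theta=\theta_S$.

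### 6.2 Formal statement

**Theorem 3.** *Suppose Assumptions 1–4 hold, $f\ge e^6$, $n\ge f\log^6f$ and $T\ge2(k+1)$. Under data poisoning, Algorithm 2 uses at most $T$ iterations and*

$$\mathbb E[Q(\hat\theta)-Q^*]\le Q_0e^{-\Omega(T/(K\log f))}+O\Big(\frac fn\cdot\frac{\zeta^2}\mu+\frac f{n\log f}\cdot\frac{K\sigma^2}{\mu T}\Big).$$

Splitting the samples into $k+1$ batches loses a factor of order $k$. The following lemma, proved in Appendix C, gains a factor $k^2$.

**Lemma 6.** $\mathbb E_t\|z_t-\nabla Q(\theta_t)\|^2=O\big(\frac fn\cdot\frac{s^2}{k^2}\big)$.

*Proof of Theorem 3.* The descent inequality (5) of Appendix B and Lemma 6 give

$$\mathbb E_t[Q(\theta_{t+1})-Q^*]\le(1-\kappa)(Q(\theta_t)-Q^*)+O\Big(\frac{\gamma f}n\Big(\frac{s_t^2}{k^2}+\zeta^2\Big)\Big).$$

Unroll this recursion and apply (3) with $T'=\Theta(T/k)$. ∎

**Corollary 2.** *Let $K=O(1)$, $\zeta=0$, $f\ge e^6$ and $n\ge f\log^6f$. For all sufficiently small $\varepsilon$, the optimal iteration complexity is*

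$$\Theta\Big(\frac f{n\log f}\cdot\frac{\sigma^2}{\mu\varepsilon}\Big)\text{ under data poisoning},\qquad\Theta\Big(\frac fn\cdot\frac{\sigma^2}{\mu\varepsilon}\Big)\text{ under Byzantine failure}.$$

*Proof.* Combine Theorems 2 and 3 with Theorem 1(ii) and (iii). The terms in $\log(Q_0/\varepsilon)$ are of lower order as $\varepsilon\to0$. ∎

## 7 Concluding Remarks & Open Problems

Byzantine workers add a cost that does not grow with the condition number, even when the target is the exact minimax error. In the setting of Corollary 1 with $\varepsilon\ge\mathcal E_0$, the complexities of the two threats differ by a factor $O(\log(2f))$. This factor is attained in Corollary 2, and it disappears when $K\ge f$.

Several questions remain. Our bounds for data poisoning leave a gap of up to $\log f$ when $1\ll K\ll f$ or $n<f\log^6f$. The floor in Theorem 2 is exact for every $f<n/2$, but we do not claim that its rate is sharp as $f/n\to1/2$. We have counted only iterations: the server's work in Algorithm 1 is heavy and grows with the magnitude of the messages. Finally, it would be useful to remove the need to know $\sigma$ and $\zeta_0$.

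## Appendix A. Proof of Theorem 1

We use the scalar loss $\frac\mu2\theta^2-x\theta$ with $\theta_0=0$. If the honest data have overall mean $M$, the error is $(\mu\hat\theta-M)^2/(2\mu)$. For small $c$, every instance below has initial error at most $Q_0$.

### Part (i)

The floor instance adapts those of [2, 3]. Split the workers into a group $\mathcal A$ of size $m$ and groups $\mathcal B_+,\mathcal B_-$ of size $f$. Give them the constant data $0$, $\ell$ and $-\ell$ respectively, where $\ell=hr/f$. (If $f=0$, all data are zero.)

The honest set $\mathcal A\cup\mathcal B_\pm$ has mean $\pm r$ and heterogeneity at most $\zeta_0^2$. The two executions are identical, so their errors average to at least $r^2/(2\mu)=\mathcal E_0$.

For the rate we use the following result.

**Fact** ([12, Theorem 3.1] for bounded variance; the noise term is also [11, Theorem 4.3]). *There are absolute constants $K_0,c_0$ with the following property. Let $K\ge K_0$, $\varepsilon\le c_0\Delta_0$ and $\sigma\ge0$, and let the dimension be large enough. Suppose a randomized algorithm has expected error at most $\varepsilon$ on all $L$-smooth $\mu$-PL functions with initial error at most $\Delta_0$, for all unbiased gradient oracles of variance at most $\sigma^2$. Then it makes $\Omega\big(K\log\frac{\Delta_0}\varepsilon+\frac{K\sigma^2}{\mu\varepsilon}\big)$ oracle calls.*

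Take any such function with $\Delta_0=Q_0/2$. Add it, on new coordinates, to every worker's loss in the floor instance. Assumptions 1–4 still hold, and the two executions still have the same law. The scalar coordinate contributes at least $\mathcal E_0$ on average. An $\varepsilon$-accurate algorithm therefore minimizes the added function to expected error $\varepsilon$.

One machine can simulate the algorithm with $nT$ oracle calls, or with $T$ calls if the oracle is exact. The Fact then gives the two terms.

### Part (ii)

Assume $f\ge1$. For $s>0$, let $u=s^2/\sigma^2$. Each bound on $T$ assumed below implies $u\le1$. As in [1], let $\mathcal D_\pm$ take the value $\pm\sigma^2/s$ with probability $u$, and $0$ otherwise. Its mean is $\pm s$ and its variance is at most $\sigma^2$. Put $u'=1-(1-u)^T\le uT$.

Given a set of workers and a sign $\pm$, make each worker independently an *impostor* with probability $u'/(1+u')$. Impostors use a stream from $\mathcal D_\mp^{\otimes T}$ conditioned on being nonzero. The other workers sample from $\mathcal D_\pm$.

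A stream is then nonzero of either given sign with probability $u'/(1+u')$. Hence the law of the streams does not depend on the sign. Let $j_\pm$ count the nonzero streams of each sign. Under sign $\pm$ there are exactly $j_\mp$ impostors.

**First case: $\varepsilon>\mathcal E_0m/(10h)$.** Apply the construction to all workers, with $s^2=5\mu(\mathcal E_0+\varepsilon)$. When there are at most $f$ impostors, we complete the faulty set arbitrarily and obtain an admissible instance with honest mean $\pm s$.

Suppose $T\le f/(4nu)$. By Markov's inequality, $j_+,j_-\le f$ with probability at least $1/2$. On this event the error, averaged over the sign, is at least $s^2/(2\mu)$. Accuracy would then give $\mathcal E_0+\varepsilon\ge s^2/(4\mu)$, a contradiction. Therefore

$$T>\frac{f\sigma^2}{20n\mu(\mathcal E_0+\varepsilon)}\ge\frac{fm}{220nh}\cdot\frac{\sigma^2}{\mu\varepsilon}.$$

**Second case: $\eta:=\varepsilon/\mathcal E_0\le m/(10h)$.** Apply the construction to the group $\mathcal A$ of the floor instance, with $s=8\eta rh/m\le r$.

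Consider sign $+$, with $j$ impostors, and suppose $y:=2hj/(fm)\le1$. Declare faulty the impostors and $f-j$ workers of $\mathcal B_-$. Since $j\le m/2$ and $j/f\le y/2$, the honest mean satisfies

$$r\Big(1+4\eta-\frac y2\Big)\le\frac{(f-j)\ell+(m-j)s}h\le2r .$$

The heterogeneity is at most the mean squared distance of the honest means from $r$. This is at most

$$\frac{f(\ell-r)^2+mr^2+j(\ell+r)^2}h\le\zeta_0^2+\frac{4j\ell^2}h=\zeta_0^2(1+2y).$$

So, conditionally on the set of impostors, accuracy bounds the expected error by $\mathcal E_0(1+2y+\eta)$. The sign $-$ is symmetric.

Let $y_\pm=2hj_\pm/(fm)$, and suppose $T\le\eta f/(2hu)$. Then $\mathbb Ey_\pm\le\eta$, so the event $\{y_+,y_-\le1\}$ has probability at least $1-2\eta$. On this event the error, averaged over the sign, is at least

$$\mathcal E_0\Big(1+4\eta-\frac{y_++y_-}4\Big)^2\ge\mathcal E_0\Big(1+8\eta-\frac{y_++y_-}2\Big).$$

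Taking expectations gives $1+3\eta\ge(1-2\eta)(1+8\eta)-\eta$, which is false for $0<\eta<1/8$. Therefore

$$T>\frac{\eta f}{2hu}=\frac{fm^2}{256h^3}\cdot\frac{\sigma^2}{\mu\varepsilon}.$$

Since $m\ge\nu n/(2+\nu)$, both cases give (ii).

### Part (iii)

Let $s^2=10\mu(\mathcal E_0+\varepsilon)$ and $u=s^2/\sigma^2$. Every data point is $0$ or $\sigma^2/s$. A worker's *rate* is its probability of drawing the latter. Honest workers have rate $0$ in one experiment and rate $u$ in the other.

Put $k_0=\lceil\log_2(2f)\rceil$, $k=\min\{k_0,T\}$ and $\bar u=k/(11T)$. Suppose that $11k_0Tu\le f/(20n)$. Then $k^2u/\bar u\le f/(20n)$, and in particular $u\le\bar u$.

For a polynomial $F$ of degree at most $k$, Markov's derivative inequality gives

$$|F(u)-F(0)|\le\frac{2k^2u}{\bar u}\max_{[0,\bar u]}|F| .$$

By the Hahn–Banach and Riesz theorems, $F(u)-F(0)=\int F\,d\omega$ for all such $F$, where $\omega=\omega_+-\omega_-$ is a signed measure on $[0,\bar u]$ of total variation at most $f/(10n)$. Taking $F=1$ shows that $\omega_+$ and $\omega_-$ have the same mass $\eta\le f/(20n)$.

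Draw the workers' rates independently from $(\delta_0+\omega_+)/(1+\eta)$ in the first experiment and from $(\delta_u+\omega_-)/(1+\eta)$ in the second, where $\delta_0,\delta_u$ are point masses. Workers drawn from $\omega_\pm$ are poisoned. In each experiment, there are more than $f$ of them with probability at most $1/20$.

The two laws of the rate share their first $k$ moments. Expand

$$\operatorname{Ber}(x)^{\otimes T}=\big(\delta_0+x(\delta_1-\delta_0)\big)^{\otimes T}$$

in powers of $x$. The terms of degree at most $k$ cancel between the experiments. Hence the two laws of one worker's stream differ in $\ell_1$ by at most

$$\sum_{j>k}\binom Tj2^j\Big|u^j-\int x^jd\omega\Big|\le\frac{3f}{20n}\sum_{j>k}\binom Tj(2\bar u)^j\le\frac{3f}{20n}2^{-k_0}\le\frac3{40n}.$$

Here the sum is empty if $k=T$. Otherwise $k=k_0$, and we used $\binom Tj(2\bar u)^j\le(2e/11)^j\le2^{-j}$.

The two full data arrays are thus within total variation distance $1/20$. We can couple the experiments so that, with probability at least $17/20$, the data agree and both instances are admissible. On this event the two errors sum to at least $s^2/(4\mu)$. Accuracy would give

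$$2(\mathcal E_0+\varepsilon)\ge\frac{17}{20}\cdot\frac{10}4(\mathcal E_0+\varepsilon),$$

which is false. Hence $T>f/(220nk_0u)$, proving (iii). ∎

## Appendix B. Deferred Proofs for Theorem 2

### Proof of Lemma 1

Since $N=\Sigma+pp^\top$, interlacing gives $f\vartheta(\pi)\le\operatorname{tr}\Sigma-\lambda_1(\Sigma)$. Also $\|p\|^2+\operatorname{tr}\Sigma=f$ and $e[\pi]=0$. Therefore

$$\|b\|_F^2[\pi]=\|p\|^2v+\frac{\|\Sigma Y\|_F^2}{h^2}\le\big(\|p\|^2+\lambda_1(\Sigma)\big)v\le f(1-\vartheta(\pi))v .$$

Next, $((1-a_i)e)[\pi]=(\Sigma Y)_i/h$. Hence

$$((1-a_i)b_i)[\pi]=p_i\frac{(\Sigma Y)_i}h+(1-p_i)\frac{(\Sigma Y)_i}h=\frac{(\Sigma Y)_i}h .$$

So the sum in the definition of $U_\pi$ evaluates to $hv$ at $\pi$. As $h-f=m$,

$$U_\pi[\pi]\ge\frac{2h-h(1-\vartheta(\pi))-f}m\,v-2\tau v\ge(1+\vartheta(\pi)-2\tau)v .$$

For the second claim, evaluate at $a^*$. For $i\in\mathcal H$,

$$2\langle b_i,y_i-w_i\rangle-\frac hf\|b_i\|^2\le\frac fh\|y_i-w_i\|^2 .$$

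Moreover, $\frac1h\sum_{i\in\mathcal H}\|y_i-w_i\|^2=\|e\|^2+\operatorname{Var}_{\mathcal H}(g-w)$. Thus

$$U_\pi(a^*)\le\frac fm\operatorname{Var}_{\mathcal H}(g-w)+\frac2m\langle b,W\rangle-\tau(\|e\|^2+v).$$

By Cauchy–Schwarz,

$$\langle b,W\rangle\le\|e\|\,\|W^\top p\|+\sqrt v\,\|W\|_\Sigma\le\sqrt{\|e\|^2+v}\;\|W\|_N .$$

The inequality $2xy-\tau x^2\le y^2/\tau$ completes the proof. ∎

### Proof of Lemma 2

Fix any reference belief $\pi'$. Write $P=P_{\pi'}$, $A=A_{t,\pi'}$ and $X=A^{-1/2}(PNP+\delta_tI)A^{-1/2}$. By Cauchy interlacing,

$$\Phi_t(\pi)\le\log\det(I+PNP/\delta_t)=\Phi_t(\pi')+\log\det X .$$

Also $\Lambda_{t,\pi'}[\pi]=\Phi_t(\pi')+\operatorname{tr}X-n$. Hence

$$\Lambda_{t,\pi'}[\pi]-\Phi_t(\pi)\ge\sum_j\big(\lambda_j(X)-1-\log\lambda_j(X)\big)\ge\max\Big\{0,\frac{\lambda_1(X)}2-1\Big\}.$$

Taking $\pi=\pi^*$ shows $\Lambda_{t,\pi'}(a^*)\ge0$. Taking $\pi'=\pi_{t-1}$ shows $D\ge0$ and $X\preceq2(1+D)I$, which gives the matrix inequality.

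Both $\delta_t$ and $\beta_tf/\delta_t=\max\{n\beta_t,r^2/(32\kappa)\}$ are nonincreasing in $t$. For $x\ge0$, the function $\delta\mapsto\delta\log(1+x/\delta)$ is nondecreasing. So $\beta_t\Phi_t(\pi)$ is nonincreasing in $t$. The last bound follows from $\Phi_t(\pi)\le f\vartheta(\pi)/\delta_t$. ∎

### Proof of Lemma 3

We have $\Lambda_{t+1,\pi}[\pi]=\Phi_{t+1}(\pi)$. By Lemmas 1 and 2, every belief therefore satisfies

$$G_\pi[\pi]\le-\beta_t\Phi_t(\pi)+\beta_{t+1}\Phi_{t+1}(\pi)\le0 .$$

Projection is nonexpansive and $G_{\pi^j}[\cdot]$ is affine. Hence

$$G_{\pi^j}[\pi^*]-G_{\pi^j}[\pi^j]\le\frac{H^2}{2\beta_t}\big(\|\pi^j-\pi^*\|^2-\|\pi^{j+1}-\pi^*\|^2\big)+\frac{\beta_t}2 .$$

Beliefs have nonnegative inner products and squared norm at most $f+f^2$, so $\|\pi^1-\pi^*\|^2\le4f^2$. Averaging over $j$ proves the lemma. ∎

### Proof of Lemma 4

Condition on the history and drop the index from $s_t,\beta_t,\delta_t$. Write $P=P_{\pi_{t-1}}$, $A=A_{t,\pi_{t-1}}$, $\vartheta=\vartheta(\pi)$ and $\bar r^2=2\mu\mathcal E(\zeta)\in[r^2,4r^2]$.

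For $i\in\mathcal H$, let the $i$-th rows of $M$ and $\Xi$ be $\nabla Q^{(i)}(\theta_t)$ and $g_i-\nabla Q^{(i)}(\theta_t)$. Let their other rows be zero. The rows of $\Xi$ are independent and centered, so $\mathbb E_t\|\Xi\|_B^2\le s^2\operatorname{tr}B$ for every fixed $B\succeq0$.

Let $J_0$ be the orthogonal projector onto the zero-sum vectors supported on $\mathcal H$. Let $J$ project onto those among them that are also fixed by $P$. Then $J_0-J$ is a projector of rank at most two. We apply Lemma 1 with $W=J\Xi$.

**Step 1: the two leading directions.** Define

$$\omega^2=\frac f{mh}\|(J_0-J)\Xi\|_F^2,\qquad\chi=\frac{2f}{mh}\langle J_0M,(J_0-J)\Xi\rangle .$$

Then $\mathbb E_t\chi=0$ and $\mathbb E_t\omega^2\le2fs^2/m^2$. Assumption 4 gives $|\chi|\le2\bar r\omega$ and

$$\frac fm\operatorname{Var}_{\mathcal H}(g-w)=\frac f{mh}\|J_0M+(J_0-J)\Xi\|_F^2\le X:=\bar r^2+\chi+\omega^2 .$$

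Since $(\bar r-\omega)^2\le X\le(\bar r+\omega)^2$, we have $r^2/2-\omega^2\le X\le8r^2+2\omega^2$.

For $\vartheta\in[0,1]$ and $\tau\le1/4$,

$$\frac1{1+\vartheta-2\tau}\le\min\Big\{2,\ 1-\frac\vartheta2+4\tau\Big\}.$$

Using also $32\tau r^2\le\frac89\beta(1+D)$, we obtain

$$\frac{U_\pi(a^*)}{1+\vartheta-2\tau}\le\bar r^2-\frac{r^2\vartheta}4+\chi+4\omega^2+\frac89\beta(1+D)+\frac{2\|W\|_N^2}{\tau m^2}.\tag{4}$$

**Step 2: the remaining directions.** By Lemma 2, $\|W'\|_N^2\le2(1+D)\|W'\|_A^2$ whenever $JW'=W'$. Also

$$\mathbb E_t\|W\|_A^2\le s^2\operatorname{tr}A=s^2\big(f\vartheta(\pi_{t-1})+n\delta\big)\le2fs^2 .$$

We cannot multiply these bounds, because $D$ may be correlated with $W$. Instead, define the seminorm $\|W'\|_*=\max_{(p,N)\in\mathcal M}\|W'\|_N$. Let $\Delta$ be the distance, in this seminorm, from $W$ to the set

$$\{W':JW'=W',\ \|W'\|_A^2\le4fs^2\}.$$

By the triangle inequality, every belief satisfies

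$$\|W\|_N^2\le16fs^2(1+D)+2\Delta^2 .$$

Let $\mathbf e_i$ be the $i$-th basis vector. Since $N_{ii}\le1$ and $N\preceq fI$, the distance $\Delta$ is Lipschitz in row $i$ of $\Xi$, with constant $1+\sqrt f\|\mathbf e_i-J\mathbf e_i\|$. Moreover,

$$\sum_{i\in\mathcal H}\|\mathbf e_i-J\mathbf e_i\|^2=h-\operatorname{rank}J\le3 .$$

The Efron–Stein inequality gives $\operatorname{Var}(\Delta)\le(2h+6f)s^2\le4ns^2$. By Markov's inequality, $\Delta=0$ with probability at least $1/2$, so $(\mathbb E_t\Delta)^2\le\frac12\mathbb E_t\Delta^2$. Hence $\mathbb E_t\Delta^2\le8ns^2$.

**Step 3: combining.** We have $\frac1\tau\le4+\frac{36r^2}{\beta(1+D)}$. For the first summand, use the bound involving $\Delta$. For the second, use $\|W\|_N^2\le2(1+D)\|W\|_A^2$. This gives

$$\frac{2\|W\|_N^2}{\tau m^2}\le\frac19\beta(1+D)+\frac{16\Delta^2}{m^2}+\frac{r^2\|W\|_A^2}{8fs^2}.$$

Together with (4), this proves the first claim with

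$$Z_t=\beta+\chi+4\omega^2+\frac{16\Delta^2}{m^2}+\frac{r^2\|W\|_A^2}{8fs^2}.$$

Finally, $r^2n\delta/(8f)\le4\kappa n\beta$. Hence

$$\mathbb E_tZ_t\le\frac{r^2}8\vartheta(\pi_{t-1})+\beta+4\kappa n\beta+\frac{(8f+128n)s^2}{m^2}=\frac{r^2}8\vartheta(\pi_{t-1})+O(\rho_t).\qquad∎$$

### Proof of Lemma 5

Write $\nabla=\nabla Q(\theta_t)$. For any $z$, smoothness and the PL condition give

$$Q(\theta_t-\gamma z)-Q^*\le(1-\kappa)(Q(\theta_t)-Q^*)+\frac\gamma2\Big(\|z-\nabla\|^2-\frac12\|z\|^2\Big).\tag{5}$$

Take $z=z_{\pi_t}$, and let $\bar\xi$ be the average honest noise, so that $e_t=\nabla+\bar\xi-z$. Then

$$\begin{aligned}\|z-\nabla\|^2&=\|e_t\|^2-2\langle\nabla,\bar\xi\rangle+2\langle z,\bar\xi\rangle-\|\bar\xi\|^2\\&\le\|e_t\|^2-2\langle\nabla,\bar\xi\rangle+\tfrac12\|z\|^2+\|\bar\xi\|^2 .\end{aligned}$$

Substitute this in (5), and use $\mathbb E_t\bar\xi=0$ and $\mathbb E_t\|\bar\xi\|^2\le s_t^2/h$. ∎

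## Appendix C. Proof of Lemma 6

Condition on the history. Write $\nabla=\nabla Q(\theta_t)$, $\nabla_i=\nabla Q^{(i)}(\theta_t)$ and $\varrho=\|c_t-\nabla\|$. Put

$$\eta=\frac sk\sqrt{\frac fn}=\frac{fR}n=\frac{s^2}{k^2R}.$$

We must show $\mathbb E\|z_t-\nabla\|^2=O(\eta^2)$. The choice of parameters gives $\zeta\le s/k$, $R\ge216k^2s$ and $36^kk^4\le f$.

**The polynomial.** For $u=\sin^2\phi$,

$$w(u)=\frac{\sin^2(k\phi)}{k^2\sin^2\phi}=\frac1{k^2}\sum_{j,l=1}^k\cos\big(2(j-l)\phi\big).$$

Using $|\sin(j\phi)|\le|j|\,|\sin\phi|$, we get for $u\in[0,1]$

$$0\le w(u)\le1,\qquad u\,w(u)\le k^{-2},\qquad1-w(u)\le2k^2u.\tag{6}$$

All roots of $\mathsf T_k(1-2u)$ are positive, so its coefficients alternate in sign. Hence $|W_i|\le\sum_j|w_j|\le\mathsf T_k(3)\le6^k$.

**The center.** Suppose more than $n/2$ of the points $g_{i,0}$ lie within distance $x$ of $\nabla$. Then the chosen ball has radius at most $2x$ and contains one of these points, so $\varrho\le3x$.

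Otherwise, at least $n/2-f\ge n/4$ honest points are farther than $x$ from $\nabla$. Their number is a sum of independent indicators with mean at most $2ns^2/x^2$. Markov's inequality for its fifth factorial moment gives $\Pr(\varrho>3x)\le(16s^2/x^2)^5$. Thus $\mathbb E\varrho^8=O(s^8)$.

**The bias.** Condition also on $c_t$. For every worker, honest or poisoned, the vectors $y_{i,1},\dots,y_{i,k}$ are i.i.d. This is where the data poisoning model is used.

Write $y_i=y_{i,k}$ and $u_i=\Pr(\|y_i\|>R)$. The weight $W_i$ is independent of $y_i$ and has mean $w(u_i)$. The two clippings differ only when $\|y_i\|>R$. So (6) gives

$$\|\mathbb E\psi_i\|\le R+w(u_i)u_ik^2R\le2R.\tag{7}$$

For an honest worker,

$$\|\mathbb E\psi_i-\mathbb Ey_i\|\le(1-w(u_i))\,\mathbb E(\|y_i\|-R)_++w(u_i)\,\mathbb E(\|y_i\|-k^2R)_+.\tag{8}$$

Suppose first that $\varrho\le R/4$, and let $d_i=\|\nabla_i-c_t\|$.

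- If $d_i\le R/2$, then $u_i\le4s^2/R^2$. Also $\mathbb E(\|y_i\|-R')_+\le s^2/(2R')$ for $R'\ge R$, because $(x-R'/2)_+\le x^2/(2R')$. By (6), the right side of (8) is at most $4k^2s^4/R^3+s^2/(2k^2R)\le\eta$.
- If $d_i>R/2$, then $\|\nabla_i-\nabla\|\ge d_i/2>R/4$. The right side of (8) is at most $\mathbb E\|y_i\|\le2d_i\le16\|\nabla_i-\nabla\|^2/R$.

We have $c_t+\frac1h\sum_{i\in\mathcal H}\mathbb Ey_i=\nabla$. Averaging the two bounds, and applying (7) to the poisoned workers,

$$\|\mathbb E[z_t\mid c_t]-\nabla\|\le\eta+\frac{16\zeta^2}R+\frac{2fR}h\le21\eta .$$

If instead $\varrho>R/4$, then (7) bounds the bias by $\varrho+4R\le17\varrho$. This case contributes $O(\mathbb E\varrho^8/R^6)=O(s^8/R^6)=O(\eta^2)$ to the expected squared bias.

**The variance.** Given $c_t$, the vectors $\psi_i$ are independent, and $\|\psi_i\|\le6^k\min\{\|y_i\|,k^2R\}$. The conditional variance of $z_t$ is therefore at most

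$$\frac{36^k}{h^2}\Big(h(s^2+\zeta^2+\varrho^2)+fk^4R^2\Big).$$

Its expectation is $O(36^kk^2s^2/n)=O(\eta^2\cdot36^kk^4/f)=O(\eta^2)$. Adding the squared bias proves the lemma. ∎
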